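# The Limits of Strict Cost Sharing for Primal-Dual Steiner Forest Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Kumar, Pál and Roughgarden analyzed a sampling algorithm for multicommodity rent-or-buy by means of *strict* cost shares. The share of a demand pair must pay, up to a factor $\beta$, for connecting that pair to the forest built without it. Their forest comes from the classical primal-dual algorithm, with all stopping times multiplied by a parameter $\gamma\ge 1$.

We show that this guarantee cannot be extended from single pairs to groups of pairs. For every fixed $\gamma$, the best group strictness attainable by any cost shares on $k$ pairs is $\Theta(\log k)$, and no Steiner forest algorithm is asymptotically worse. For the classical algorithm ($\gamma=1$), groups of just two pairs force $\Theta(\log k)$. For single pairs its strictness is exactly 3, which closes the gap between $8/3$ and 3 left by Fleischer, Könemann, Leonardi and Schäfer.

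We also give examples on which the sampling algorithms themselves fail. Boosted sampling with the classical algorithm has unbounded ratio for stochastic Steiner forest. For all fixed $\gamma$ and $\kappa\ge2$, some $\kappa$-wise independent sampling gives the rent-or-buy algorithm ratio $k^{\Omega(1/\kappa)}$.

## 1 Introduction

We study *strict cost shares* for the Steiner forest problem. An instance is a graph $G$ with non-negative edge lengths and a set $\mathcal D$ of $k$ demand pairs, each of which must be connected. Cost shares divide at most the optimal cost among the pairs. They are $\beta$-strict for an algorithm if, whenever one pair is withheld from the algorithm, $\beta$ times the share of that pair pays for adding it afterwards.

The notion is due to Gupta, Kumar, Pál and Roughgarden [12]. Their algorithm SimpleMROB for multicommodity rent-or-buy buys a Steiner forest on a random sample of the pairs and rents paths for the others. They proved that an $\alpha$-approximate subroutine with $\beta$-strict shares gives ratio $\alpha+\beta$. Their subroutine $\mathsf{PD}_\gamma$ reruns the primal-dual algorithm $\mathsf{GW}$ of [1, 10] with every demand active $\gamma$ times as long, and achieves $\alpha=\beta=6$ at $\gamma=3$. Fleischer et al. [8] later found 3-strict shares for $\mathsf{GW}=\mathsf{PD}_1$ itself.

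These analyses withhold one pair at a time. When demands are correlated, as in two-stage stochastic optimization [13], the same approach calls for *group strictness*: the total share of any withheld set must pay for adding that set. We ask how far the guarantees for $\mathsf{PD}_\gamma$ can be improved, both in the constant and in the number of pairs withheld.

**Our Results:** Our lower bounds on strictness apply to all cost shares, whether or not they come from a dual solution or can be computed efficiently.

- For every fixed $\gamma\ge1$, the optimal group strictness of $\mathsf{PD}_\gamma$ is $\Theta(\log k)$ (Theorem 3.1). This is the worst possible, since one cost-sharing method is $O(\log k)$-group-strict for *every* algorithm (Theorem 2.3).
- For $\mathsf{GW}$, the optimal strictness is exactly 3 for single pairs (Theorem 4.1). It jumps to $\Theta(\log k)$ for groups of two pairs (Theorem 4.2).
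- For fixed $\gamma\ge1$ and $\kappa\ge2$, SimpleMROB with $\mathsf{PD}_\gamma$ can have ratio $k^{\Omega(1/\kappa)}$ if its coins are only $\kappa$-wise independent (Theorem 5.1).
- Boosted sampling with $\mathsf{GW}$ is not a constant-factor approximation for two-stage stochastic Steiner forest (Theorem 5.2).

Theorems 4.1, 4.2 and 5.2 concern $\gamma=1$ only. We leave their analogues for $\gamma>1$ open.

**Related Work:** Becchetti et al. [4] improved the ratio of [12] from 12 to 6.828, and Fleischer et al. [8] improved it to 5. The closest earlier lower bound is also from [8]: no shares for $\mathsf{GW}$ are better than $8/3$-strict. (The "group-strict" shares of [8] concern the removal of one terminal set that must be connected as a whole, which is a different requirement from ours.)

Gupta and Kumar [11] gave the first Steiner forest algorithm with $O(1)$-group-strict shares, noting that the earlier primal-dual techniques had not handled groups. They also grow a timed primal-dual forest, but the stopping time of a pair depends on the distance between its endpoints. Theorem 3.1 shows that such a change is needed, as no constant multiple of the $\mathsf{GW}$ stopping times works. The examples mentioned in [11, 12] rule out only particular shares for $\mathsf{GW}$.

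Shares that work for every algorithm can also be read off from the online greedy algorithm that contracts each served pair. The analysis of Awerbuch et al. [3] then gives $O(\log^2k)$; see [9] for recent work on greedy. Our upper bound instead uses the light cycle bases of Rizzi [16]. Finally, Gupta, Srinivasan and Tardos [14] derandomized the single-sink case of SimpleMROB using constant-wise independence. Theorem 5.1 shows that this does not carry over to many sinks.

## 2 Strictness for Groups of Pairs

### 2.1 Some Definitions

Write $\mathrm{OPT}(\mathcal D)$ for the cost of a cheapest Steiner forest, and $G/F$ for $G$ with the edges of $F$ contracted. Each pair consists of two *demands*. Several demands may sit at one vertex, since zero-length pendant edges would make them distinct. Logarithms are to base 2.

A *cost-sharing method* assigns numbers $\chi(\mathcal D,p)\ge0$ to the pairs $p\in\mathcal D$, with sum at most $\mathrm{OPT}(\mathcal D)$. For an algorithm $\mathcal A$ and a set $S\subseteq\mathcal D$, let $\mathrm{aug}(\mathcal D,S)$ be the cost of a cheapest Steiner forest for $S$ in $G/F$, where $F=\mathcal A(G,\mathcal D\setminus S)$.

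**Definition 2.1** The method $\chi$ is *$\beta$-strict for groups of size $q$* if
$$\mathrm{aug}(\mathcal D,S)\le\beta\sum_{p\in S}\chi(\mathcal D,p)\qquad\text{whenever }|S|\le q .$$
We write $\beta_{\mathcal A}(k,q)$ for the infimum of such $\beta$ over all methods, on instances with at most $k$ pairs.

The case $q=1$ is the strictness of [12], and $q=k$ is group strictness. Summing the definition over disjoint groups eliminates $\chi$.

**Lemma 2.2** *If $|\mathcal D|\le k$ and $S_1,\dots,S_n\subseteq\mathcal D$ are disjoint sets of size at most $q$, then $\beta_{\mathcal A}(k,q)\ge\sum_i\mathrm{aug}(\mathcal D,S_i)/\mathrm{OPT}(\mathcal D)$.*

### 2.2 The Algorithms GW and PD$_\gamma$

Every edge has a *slack*, initially its length, and is *tight* when its slack is zero. The *clusters* are the components formed by the tight edges. A cluster is *active* if it contains an active demand. As time passes, each active cluster lowers the slack of every edge leaving it at unit rate. The *radius* $r_v$ of a vertex is the time it has spent in active clusters. Thus an edge $uv$ between different clusters has slack $c_{uv}-r_u-r_v$.

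In $\mathsf{GW}$, a demand is active until it shares a cluster with its partner. This moment is its *stopping time*. Algorithm $\mathsf{PD}_\gamma$ runs the process a second time, with the stopping times fixed at $\gamma$ times those of the first run. The output joins, by tight paths, demands that were active together in one cluster [12, Remark 3.1]. We call its edges *bought*, and use only the following property of the final run.

> **(P)** Every bought edge lies on a simple path that is tight at some time $\tau$, and whose two ends are demands with stopping times at least $\tau$.

Our lower bounds therefore hold under any tie-breaking rule, and also if the output is pruned to a minimal feasible forest.

One gadget appears throughout. An *anchor of radius $r$* at $v$ consists of a new leaf $v^*$, an edge $vv^*$ of length $2r$, and the pair $(v,v^*)$. In $\mathsf{GW}$ this pair stops at time exactly $r$. Withholding a pair never changes the graph.

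### 2.3 A Bound for Every Algorithm

**Theorem 2.3** *There is one cost-sharing method that is $O(\log k)$-group-strict for every Steiner forest algorithm.*

**Proof:** Take a minimal optimal forest and suppress its non-demand vertices of degree 2, leaving at most $4k$ vertices. Add a zero-length edge $e_p$ between the ends of each pair $p$. The real cycle space of this multigraph has dimension $k$, and a circulation is determined by its values on the edges $e_p$.

We first find a light cycle basis, following Rizzi [16]. Repeatedly delete vertices of degree at most 1 and suppress loopless vertices of degree 2. If edges remain, some cycle has $O(\log k)$ edges. Record it, delete its longest edge, and continue. This produces $k$ cycles. They are independent, because each has an edge missing from all later ones. Each is at most $O(\log k)$ times as long as the edge deleted, so their total length is $O(\log k)\cdot\mathrm{OPT}(\mathcal D)$.

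Sort the cycles so that their lengths are $\lambda_1\le\dots\le\lambda_k$, and put $\lambda_0=0$. Let $z_j\in\mathbb R^{\mathcal D}$ be the signed incidence vector of the $j$th cycle on the edges $e_p$. Let $V_j=\mathrm{span}(z_1,\dots,z_j)$, and let $b_1,\dots,b_k$ be the orthonormal basis given by Gram–Schmidt. Define
$$w_p=\sum_j\lambda_j\,b_j(p)^2 .$$
Then $\sum_pw_p=\sum_j\lambda_j$. It suffices to prove $\mathrm{aug}(\mathcal D,S)\le\sum_{p\in S}w_p$ for every $S$, and then scale $w$ down by $O(\log k)$.

Let $U_j$ be the space of vectors supported on $S$ and orthogonal to $V_j$. Its dimension $d_j$ is $|S|$ minus the rank of $z_1,\dots,z_j$ restricted to $S$. Buy the forest edges of the $j$th cycle whenever $d_j<d_{j-1}$.

The chosen vectors, restricted to $S$, span $\mathbb R^S$. So for each $p\in S$, some combination of chosen cycles is a circulation that is nonzero on $e_p$ and zero on $e_{p'}$ for all other $p'\in S$. Its support contains a path between the ends of $p$ made of edges just bought and edges $e_{p'}$ with $p'\notin S$. The algorithm has connected the latter pairs, so the augmentation is feasible.

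To bound its cost, let $\Pi$ be the orthogonal projection onto $U_{j-1}$, and let $\mathbf 1_p$ be a coordinate vector. Since $U_{j-1}$ is supported on $S$ and lies in the span of $b_j,\dots,b_k$,
$$d_{j-1}=\sum_{p\in S}\|\Pi\mathbf 1_p\|^2\le\sum_{p\in S}\sum_{l\ge j}b_l(p)^2 .$$
As $d_k=0$, the cost is at most
$$\sum_j\lambda_j(d_{j-1}-d_j)=\sum_j(\lambda_j-\lambda_{j-1})\,d_{j-1}\le\sum_{p\in S}w_p .\qquad∎$$

## 3 The Lower Bound for Groups

**Theorem 3.1** *There are absolute constants $c,C>0$ such that $\beta_{\mathsf{PD}_\gamma}(k,k)\ge c\log(k/\gamma^2)$ for all $\gamma\ge1$ and $k\ge C\gamma^2$. Hence $\beta_{\mathsf{PD}_\gamma}(k,k)=\Theta(\log k)$ for every fixed $\gamma$.*

### 3.1 Motivation

We first build a graph of total length $O(n)$ with $n$ pairs. For each $i$, *some* solution for the other pairs leaves pair $i$ at distance $\Omega(\log n)$. We then make the algorithm choose that solution. To do so, we replace each edge by a wire that is switched off when certain tiny pairs are withheld, and we put the appropriate tiny pairs in a group with pair $i$.

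A wire must respond to $n$ different groups, so each group can own only a small part of its cost. We will therefore need to amplify a small change in the input into a large change in stopping times.

### 3.2 The Base Graph

We start from a tree plus a matching of large girth, as in the lower bound of Chen et al. [6]. Call an edge $uv$ *$i$-flat* if $f_i(u)=f_i(v)$ for the function $f_i$ below.

**Lemma 3.2** *For every power of two $n\ge2$, there is a connected graph $H$ with positive integer edge lengths $\ell$ of total $O(n)$, together with vertices $s_i,t_i$ and functions $f_i:V(H)\to\mathbb Z$ for $1\le i\le n$, such that:*

1. *$|f_i(u)-f_i(v)|\le\ell_{uv}$ for every edge $uv$;*
2. *$f_i(t_i)-f_i(s_i)\ge\frac12\log n$;*
3. *for $j\ne i$, a path of $i$-flat edges joins $s_j$ to $t_j$.*

**Proof:** Take a complete binary tree with $4n$ leaves. Repeatedly add a matching edge between two unmatched leaves whose current distance is at least $\log n$. Degrees are at most 3, so a ball of radius $\log n-1$ has fewer than $3n/2$ vertices. We can therefore add $n$ edges $s_it_i$. Every cycle has more than $\log n$ edges, and at least half of them are tree edges.

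Let $g_i(v)$ be the distance from $s_i$ to $v$ when the edge $s_it_i$ is removed, the other matching edges have length 0, and tree edges have length 1. Then $g_i(t_i)\ge\frac12\log n$, and $g_i(s_j)=g_i(t_j)$ for $j\ne i$.

To form $H$, replace each tree node $v$ of height $y$ by vertices $(v,x)$ for the integers $-y\le x\le y$. Leaves remain single vertices. Join every copy of $v$ to every copy of each child of $v$ by an edge of length $2y$. The total length is $O(\sum_yn2^{-y}y^3)=O(n)$.

Put $f_i(v,x)=g_i(v)+x$, which gives (2). The values at the copies of a child of $v$ lie in $[g_i(v)-y,\,g_i(v)+y]$. This gives (1). It also shows that every vertex has an $i$-flat path to the unique copy of the root with the same value, which gives (3). ∎

### 3.3 Amplifiers and Cells

Let $R_j=3(3/2)^j$, and let $J\ge0$ be the least index with $R_J\ge n$. Put
$$R=R_J,\qquad m=4\lceil\gamma\rceil,\qquad\rho=R+m(R-1).$$
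Since $R\ge3$, we have $\rho\ge\frac23mR\ge2\gamma R$.

An *amplifier* with *hub* $a$ is the following tree. It has a path $a,x_1,y_1,\dots,x_n,y_n,a'$ with edges of length 2, the pair $(a,a')$, and the pairs $(x_i,y_i)$. We call $(x_i,y_i)$ the $i$th *trigger*. For $1\le j\le J$, a vertex $u_j$ is joined to $a$ by an edge of length $2R_{j-1}$ and carries an anchor of radius $R_j$. An amplifier has length $O(R)$ and $O(n)$ pairs.

**Lemma 3.3** *Run $\mathsf{GW}$ on an amplifier with at most one trigger withheld. All pairs stop by time $R$. The final radius of the hub is 1 if no trigger is withheld, and $R$ otherwise.*

**Proof:** If no trigger is withheld, the whole path becomes tight and inactive at time 1. The edge $au_j$ never becomes tight, since $1+R_j<2R_{j-1}$.

If a trigger is withheld, the three path edges at its endpoints have total length 6 and lose slack only from the two outer ends. Thus $a$ is active until time $3=R_0$. Now suppose that the cluster of $a$ has been active up to time $R_{j-1}$. Then $au_j$ becomes tight at that moment, and $u_j$ keeps the cluster active until time $R_j$. Induction finishes the proof. ∎

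A *cell* with *center* $w$ is a path $w,a_1,\dots,a_m,w'$ with edges of length $2R$, together with the pair $(w,w')$. Each $a_l$ is the hub of its own amplifier. A cell has length $O(mR)=O(\rho)$. It is *on* if nothing in it is withheld, and *off* if exactly one trigger is withheld from each of its amplifiers.

**Lemma 3.4** *Run $\mathsf{GW}$ on a cell. If it is off, all pairs stop by time $R$. If it is on, $(w,w')$ stops at time $\rho$, and all other pairs stop by time $R$.*

**Proof:** No edge of length $2R$ is tight before time $R$, so Lemma 3.3 applies. In an off cell, the whole $w$–$w'$ path is tight at time $R$. In an on cell, its total slack at that time is $2R(m+1)-2R-2m=2m(R-1)$. From then on only $w$ and $w'$ are active, and this slack falls at rate exactly 2. ∎

### 3.4 Proof of Theorem 3.1

Replace each edge $e$ of $H$ by a *wire*, a path of $m\ell_e$ edges of length $2\rho$ each. Make each interior vertex of a wire the center of its own cell, and give each vertex of $H$ an anchor of radius $\rho$. Let $\mathcal D$ consist of all these pairs and the pairs $(s_i,t_i)$. Then $|\mathcal D|=O(\gamma^2n^2)$, and buying the entire graph shows that
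$$\mathrm{OPT}(\mathcal D)=O(m\rho n).\tag{3.1}$$

The group $S_i$ contains $(s_i,t_i)$ and the $i$th trigger of every amplifier on a wire that is not $i$-flat. These groups are disjoint. Fix $i$, and let $F$ be the output of $\mathsf{PD}_\gamma$ on $\mathcal D\setminus S_i$.

*The first run.* No wire edge is tight before time $\rho$, so the cells behave as in Lemma 3.4. At time $\rho$, every vertex of an $i$-flat wire has radius $\rho$, and these wires become tight. By Lemma 3.2(3), all stopping times are at most $\rho$. In the cells of the other wires they are at most $R$.

*The second run.* This run ends by time $\gamma\rho$. Consider the wire of an edge $e$ that is not $i$-flat. After time $\rho/2\ge\gamma R$, no demand in its cells is active. At time $\rho/2$, each of its edges still has slack at least $\rho$.

From then on, an interior vertex of the wire can be in an active cluster only if tight wire edges join it to an end of the wire. Thus only the first and last non-tight edges lose slack, each from its outer end. The total slack of the wire falls at rate at most 2, so at termination it is at least
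$$m\ell_e\rho-2\gamma\rho\ge m\rho\,\ell_e/2 .$$
Only tight edges are bought, so crossing this wire costs at least $m\rho\,\ell_e/2$ in $G/F$.

Every simple $s_i$–$t_i$ path in $G$ is a sequence of wires. By Lemma 3.2(1) and (2), those that are not $i$-flat have $\sum\ell_e\ge\frac12\log n$. Hence $\mathrm{aug}(\mathcal D,S_i)\ge\frac14m\rho\log n$. Lemma 2.2 and (3.1) give a lower bound of $\Omega(\log n)$, and we take $n=\Theta(\sqrt k/\gamma)$. The upper bound is Theorem 2.3. ∎

## 4 Small Groups

In this section the algorithm is $\mathsf{GW}$.

### 4.1 One Pair

**Theorem 4.1** *For no $\beta<3$ does $\mathsf{GW}$ admit a $\beta$-strict cost-sharing method. The 3-strict shares of [8] are therefore optimal.*

We build a gadget in which almost every pair, when withheld, is three edges away from being connected. We then combine copies of it so that the optimum pays about one edge per pair.

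**The gadget:** Fix $n\ge4$ and $0<\delta<1/10$. Let $\tau_x=1-\delta3^{-x}$ and $\theta=\tau_1-\tau_0$. The gadget has pairs $(s_j,t_j)$ for $0\le j\le n$. It also has vertices $A_0,A_1,B_0,B_1$, each with an anchor of radius $\tau_0$. Subscripts of $A$ and $B$ are read modulo 2, and $s_{n+1}$ is another name for $t_n$. The other edges are as follows, for $b\in\{0,1\}$ and $1\le j\le n$.

| Edge | Length | Due time |
|---|---|---|
| $s_0s_1$ | $2\tau_1$ | $\tau_1$ |
| $s_0A_b$ and $t_nB_b$ | $2\tau_1-\theta$ | $\tau_1$ |
| $s_jt_{j-1}$ | $2\tau_{3j-1}$ | $\tau_{3j-1}$ |
| $t_{j-1}A_j$ | $2\tau_{3j}-\theta$ | $\tau_{3j}$ |
| $t_{j-1}s_{j+1}$ | $2\tau_{3j+1}$ | $\tau_{3j+1}$ |
| $s_jB_j$ | $2-\theta$ | $1$ |

All lengths lie in $[2-2\delta,2]$. The vertices $A_b$ and $B_b$ are inactive between $\tau_0$ and $\tau_1$, so their radii lag by $\theta$. An edge becomes tight at its due time if its ends have stayed in different clusters and have had no other pause.

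With all pairs present, one cluster absorbs $s_0,s_1,t_0,s_2,t_1,\dots,s_n,t_{n-1},t_n$ in this order. It remains active until the last step, which ends the run at time $\tau_{3n+1}<1$.

**Lemma 4.1a** *Withhold $(s_j,t_j)$, where $2\le j\le n-2$. Then the run ends at time 1, and every $s_j$–$t_j$ path in the gadget has at least three unbought edges.*

**Proof:** Up to time 1, the vertices $s_j$ and $t_j$ have radius 0 and no tight edges. The *left* cluster absorbs $A_0,A_1,s_0,s_1,t_0,\dots,s_{j-1},t_{j-2}$ on schedule, and $s_{j-1}$ keeps it active. At time $\tau_{3j}$ it absorbs $t_{j-1}$ through $A_j$ and becomes inactive.

Every edge from this cluster to an outside vertex other than $s_j$ or $t_j$ is due at $\tau_{3j+1}$ or later. Its slack is therefore at least $2(\tau_{3j+1}-\tau_{3j})=\frac43(1-\tau_{3j})$. This slack now falls at rate at most 1, so the edge is not tight by time 1.

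The vertices $s_{j+2},t_{j+1},\dots,t_n,B_0,B_1$ merge on schedule into a *right* cluster, which $t_{j+1}$ keeps active. The vertex $s_{j+1}$ is alone until it joins this cluster through $B_{j+1}$ at time 1. This ends the run.

Apart from its anchor edge, $A_{j+1}$ has only one tight edge, and that edge became tight after the anchor stopped. By (P), it is not bought. The same holds for $B_j$.

Now label $s_j$ with 0 and $t_j$ with 3. Label the left cluster with 1 and the right cluster, including $s_{j+1}$, with 2. As exceptions, $A_{j+1}$ and its leaf get 2, while $B_j$ and its leaf get 1. Every bought edge joins equal labels. The neighbors $t_{j-2},t_{j-1},B_j$ of $s_j$ have label 1, and the neighbors $s_{j+1},s_{j+2},A_{j+1}$ of $t_j$ have label 2. So every $s_j$–$t_j$ path changes label at least three times. ∎

**Proof of Theorem 4.1:** Let $p>2n+2$ be prime, and take one copy of the gadget for each $(x,y)\in\mathbb Z_p^2$. Number the vertices $s_j,t_j$ of the gadget $0,\dots,2n+1$. Add Steiner vertices $(r,z)$ for $0\le r\le2n+1$ and $z\in\mathbb Z_p$. Join vertex $r$ of copy $(x,y)$ to $(r,x+ry)$ by a *leg* of length $1+\delta$.

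Withhold one pair $(s_j,t_j)$ with $2\le j\le n-2$ from one copy. All copies finish by time 1, so no leg becomes tight. Two copies have at most one common Steiner neighbor. Hence a simple path that leaves a copy and returns to it uses at least six legs. By Lemma 4.1a, augmentation costs at least $6-6\delta$.

For a feasible solution, buy all legs, all anchor edges, and the $2p$ copies with $y\in\{0,1\}$. Copy $(x,0)$ connects all the vertices $(r,x)$, and copy $(x,1)$ connects $(0,x)$ to $(1,x+1)$. So all Steiner vertices are connected. Lemma 2.2 gives
$$\beta\ge\frac{p^2(n-3)(6-6\delta)}{p^2\big((2n+2)(1+\delta)+8\big)+O(pn)} .$$
Let $p\to\infty$, then $n\to\infty$ and $\delta\to0$. ∎

### 4.2 Two Pairs

**Theorem 4.2** $\beta_{\mathsf{GW}}(k,2)=\Theta(\log k)$.

In Section 3, a group needed triggers on many wires. Here a single trigger sets the radius of a *bus* that runs alongside the whole graph, and each wire reads that radius.

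**The construction:** Take $H$ from Lemma 3.2, with $N$ edges. Put
$$\Lambda=n^4,\qquad T_0=\tfrac32n(n+1),\qquad\varepsilon_j=\tfrac14(7N)^{\,j-n-1}\quad(0\le j\le n+1).$$
A *cable* is a path with edges of length $2+\eta$. Here $\eta>0$ is so small that $\eta$ times the total number of cable edges is at most $\varepsilon_0$. Every cable vertex and every vertex of $H$ has an anchor of radius 1. The graph has five parts.

- **Wires.** Orient the edges of $H$ arbitrarily. Replace each edge $e=(u,v)$ by a cable with $\Lambda\ell_e$ edges from $u$ to a new vertex $p_e$.
- **Bus.** Add a vertex $b_v$ for each $v\in V(H)$. For each edge $uv$ of a spanning tree of $H$, join $b_u$ to $b_v$ by a cable with $\Lambda\ell_{uv}$ edges.
- **Clock.** Let $a$ be one of the vertices $b_v$. Add a path $a,x_1,\dots,x_n,a'$ with edges of length $4n$, and the pair $(a,a')$. Put an anchor of radius $j$ at $x_j$. This anchor is the $j$th *trigger*.
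- **Detectors.** For each $e=(u,v)$ and each $j$ such that $e$ is $j$-flat, add a pair $(z,z')$ on new vertices, called a *detector of index $j$*. Number all detectors $d=1,2,\dots$, and give the $d$th one the parameter $L=T_0+2n(d+1)$. It has an edge $zz'$ of length $2L$, two *gates* $zp_e$ and $zv$ of length $L+1+\varepsilon_j$, and two *probes* $zb_v$ and $z'b_v$ of length $L+T_0+j+\frac12$.
- **Long pairs.** Let $W$ be one more than the largest $L$. Attach leaves $\hat s_i,\hat t_i$ to $s_i,t_i$ by edges of length $W+1$, and add the pair $(\hat s_i,\hat t_i)$. The pairs $(s_i,t_i)$ themselves are not demanded.

There are $O(n^2)$ detectors, and $W=O(n^3)$. So the total length and the number of pairs are both $O(n^5)=O(\Lambda n)$. The group $S_i$ consists of $(\hat s_i,\hat t_i)$ and the $i$th trigger.

**Lemma 4.3** *On $\mathcal D\setminus S_i$, algorithm $\mathsf{GW}$ buys no cable edge of the bus or of a wire that is not $i$-flat.*

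**Proof:** We follow the run through three phases.

*The clock.* At time 1, every cable edge has slack $\eta$. The wires are then inactive, with radius 1, while the cluster of $a$ absorbs the bus by time $5/4$. At time $n$ all triggers have stopped and no edge of the clock path is tight. The total slack of that path is then
$$4n(n+1)-2n-2\big(\tfrac12n(n+1)-i\big),$$
and it falls at rate 2. So $(a,a')$ stops at time $T_0+i$, and every bus vertex has radius in $[T_0+i-\frac14,\,T_0+i]$. Since $L\ge T_0+4n$, no edge of a detector is tight yet.

*The detectors.* Consider a detector with index $j$ and parameter $L$. If it stayed active, both of its probes would become tight at one moment in $[L+j-i+\frac12,\,L+j-i+\frac34]$.

- If $j<i$, this moment lies in $(L-n,\,L-\frac14]$. The detector joins the bus and stops at once, so no bus radius changes. Its gates keep slack at least $\frac14$.
- If $j\ge i$, the detector stops at time $L$ through the edge $zz'$. Its probes keep slack at least $\frac12$, and its gates have slack $\varepsilon_j$.

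Different detectors join the bus at different times, all later than $T_0+i$.

*The long pairs.* These reach $H$ at time $W$. Every $i$-flat edge has a detector of index $i$. By Lemma 3.2(3), each remaining long pair is therefore joined by a path of total slack at most $\varepsilon_0+2N\varepsilon_i\le3N\varepsilon_i$. While the pair is separated, this slack falls at rate at least 1. So the run ends within further time $3N\varepsilon_i$, during which any edge loses slack at most $6N\varepsilon_i<\varepsilon_{i+1}\le\frac14$. It follows that no further probe becomes tight, and that only gates of index $i$ can become tight.

We now apply (P), recalling that cable edges become tight only after time 1. A wire that is not $i$-flat has no tight gate. Its cable is thus a dead end whose demands all stop at time 1, and none of its edges is bought.

For the bus, consider a path as in (P) inside the cluster of the bus, at a time $\tau>1$. If $\tau\le T_0+i$, both ends are in the clock, which meets the bus only at $a$. Otherwise the ends belong to the one detector that joins the bus at time $\tau$, and the path is $z,b_v,z'$. In neither case does it use a cable edge. ∎

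**Proof of Theorem 4.2:** Define a potential by $\varphi(v)=\varphi(b_v)=\Lambda f_i(v)$. For $e=(u,v)$, give $p_e$ and the detectors of $e$ the value $\varphi(v)$. Interpolate linearly along cables, give the clock the value $\varphi(a)$, and give each leaf the value of its neighbor.

Then $\varphi$ changes only across the edges named in Lemma 4.3, and by at most 1 across each. These edges are unbought and longer than 1. Hence
$$\mathrm{aug}(\mathcal D,S_i)\ge\varphi(\hat t_i)-\varphi(\hat s_i)\ge\tfrac12\Lambda\log n .$$
Since $\mathrm{OPT}(\mathcal D)=O(\Lambda n)$, Lemma 2.2 gives $\Omega(\log n)$, and we take $n=\Theta(k^{1/5})$. The upper bound is Theorem 2.3. ∎

## 5 The Sampling Algorithms

A lower bound on strictness rules out a method of analysis. We now show that correlation can also defeat the algorithms themselves.

In rent-or-buy, each pair sends one unit of flow, and a pair may be listed several times. An edge $e$ is either bought for $Mc_e$ or rented for $c_e$ per unit. SimpleMROB marks each pair with probability $1/M$, buys the forest that its subroutine returns for the marked pairs, and rents shortest paths for the rest.

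**Theorem 5.1** *Fix $\gamma\ge1$ and an integer $\kappa\ge2$. There are instances with $M=2$ and arbitrarily large $k$, each with a $\kappa$-wise independent distribution of unbiased marks, on which SimpleMROB with $\mathsf{PD}_\gamma$ has expected cost $k^{\Omega(1/\kappa)}$ times the optimum.*

**Proof:** We use random cuts in a graph of large girth, as in [2, 7]. By the standard deletion argument, there is a graph $Q$ with $n$ vertices, $\Omega(n^{1+1/\kappa})$ edges, and girth greater than $\kappa$. Put $g=\lfloor\gamma\rfloor+1$.

The network consists of $V(Q)$, two hubs $z_0,z_1$, and a wire from each $v\in V(Q)$ to each hub. A wire is a path of $g\,2^{\kappa g}\lceil\ln 2n\rceil$ edges of length 2. Each edge of $Q$ is a demand pair. The endpoints of each wire edge also form a demand pair, listed $\kappa+1$ times. Thus $k=O(n^2)$, and buying everything costs $O(n\log n)$.

Choose $x\in\{0,1\}^{V(Q)}$ uniformly, and mark the pair $uv\in E(Q)$ when $x_u=x_v$. Call the wire from $v$ to $z_b$ *odd* if $b=x_v$, and *even* otherwise. Independently for each wire edge, mark a uniformly random subset of its $\kappa+1$ pairs whose size has the parity of the wire. Given $x$, any $\kappa$ wire marks are uniform and independent. Any $\kappa$ edges of $Q$ form a forest, so their marks are uniform and independent too. The whole distribution is therefore $\kappa$-wise independent.

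Every edge of an odd wire carries a marked pair. So $\mathsf{GW}$ connects all marked pairs by time 1, and the second run ends by time $\gamma$.

An edge of an even wire carries no marked pair with probability $2^{-\kappa}$. Given $x$, a union bound shows that with probability at least $\frac12$, every even wire has $g$ consecutive such edges. Such a stretch has length $2g>2\gamma$ and no demand in its interior. Its slack falls at rate at most 2, so one of its edges is not bought.

In this event every pair $uv\in E(Q)$ with $x_u\ne x_v$ pays rent at least 2, because each $u$–$v$ path crosses an even wire. The expected rent is at least $|E(Q)|/2$. The ratio is $\Omega(n^{1/\kappa}/\log n)=k^{\Omega(1/\kappa)}$. ∎

In *two-stage stochastic Steiner forest*, a *scenario* is a set of pairs drawn from a known distribution. Edges bought after the scenario is revealed cost $\sigma$ times as much as edges bought before. *Boosted sampling* [13] draws $\sigma$ independent scenarios and buys a Steiner forest for their union in the first stage.

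**Theorem 5.2** *Boosted sampling with $\mathsf{GW}$ has unbounded approximation ratio, even if its second stage is solved optimally.*

The proof is in Appendix A.

## A Proof of Theorem 5.2

Fix an integer $g\ge2$. We use two known results.

- (Erdős and Sachs; see [5].) For all sufficiently large $m$, a cycle on $2m$ vertices can be extended by a perfect matching to a cubic graph $Q_m$ of girth at least $2g$.
- (Johansson, Kahn and Vu [15].) Fix $m$, and let $\nu\to\infty$ through multiples of $m$. A random $m$-uniform hypergraph on $\nu$ vertices with edge probability $\omega(\nu^{1-m}\log\nu)$ has a perfect matching with probability $1-o(1)$.

Fix $m$ such that $Q_m$ and $Q_{m+1}$ exist, and let $n$ be large.

**Blocks:** Make each set $C\subseteq[n]$ of size $m$ or $m+1$ a *block*, independently with probability $n^{1-|C|}\log^2n$. Call a set of indices *good* if it can be partitioned into blocks. Call an index *clean* if its ball of radius $4g$ in the index–block incidence graph contains no cycle.

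Let $Y$ be the set of values in $n$ uniform draws from $[n]$. With probability $1-o(1)$ we have $|Y|\ge n/2$. We can then split $Y$, without looking at the blocks, into two parts of size $\Omega(n)$ whose sizes are divisible by $m$ and $m+1$ respectively. By [15], $Y$ is good with probability $1-o(1)$.

If $i$ is not clean, it lies in a connected subgraph of the incidence graph that has bounded size and contains a cycle. Say this subgraph has $a$ other indices, $b$ blocks, and $e\ge a+b+1$ incidences. The expected number of such subgraphs is $O(n^{a+b-e}\log^{2b}n)=o(1)$. Also, with probability $1-o(1)$, every index lies in a block.

For uniform $i$, the probability that $i\notin Y$ tends to $1/\mathrm e$. We can therefore fix the blocks so that they cover $[n]$ and
$$\Pr[\,Y\text{ is good},\ i\text{ is clean},\ i\notin Y\,]\ge1/3.\tag{A.1}$$

**The instance:** Take vertices $s_i,t_i$ for $i\in[n]$. For each block $C$, identify the matching edges of $Q_{|C|}$ with the pairs $(s_i,t_i)$ for $i\in C$. This places a cycle on their endpoints. Let $\Gamma$ be the multigraph formed by all these cycles, and put its edges in $G$ with length 3.

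For each good set $X$, fix a partition into blocks. For each cycle edge $uv$ of these blocks, add an *$X$-link*. This is a new $u$–$v$ path with $|X|+1$ equal edges and total length $2+\eta|X|$. Index its interior vertices by $X$, and give each an anchor of radius $\eta$. Choose $0<\eta<1/(n+1)$ so small that all anchor edges together have length at most 1.

Scenario $i$ consists of $(s_i,t_i)$ and all anchors with index $i$. The $n$ scenarios are equally likely, and $\sigma=n$. Buying all anchor edges and a spanning forest of $\Gamma$ in the first stage serves every scenario, so the optimum is at most $6n+1$.

**The first stage:** Suppose that the sampled set $Y$ is good. Anchors stop at time $\eta$, before any link edge is tight. At a time $\tau\ge\eta$, the total slack of an $X$-link is at least
$$2+\eta|X|-2\eta|X\cap Y|-2\tau=2-\eta|Y|+\eta|X\triangle Y|-2\tau .$$
Equality holds for $X=Y$ until some link is entirely tight. So at time $1-\eta|Y|/2$, exactly the $Y$-links become entirely tight. They connect all sampled pairs, and the run ends. By (P), every bought edge is an anchor edge or lies on a $Y$-link.

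**The second stage:** Let $i\notin Y$ be clean. A simple $s_i$–$t_i$ path in $G$ corresponds to a simple path $P$ in $\Gamma$. Call an edge of $\Gamma$ *free* if its block belongs to the partition of $Y$. Each other edge of $P$ costs at least 2. We claim that $P$ has at least $g$ non-free edges.

Suppose not. The blocks of the partition are disjoint, so each maximal free stretch of $P$ stays in one block. Thus $P$ uses fewer than $2g$ blocks. Since $i$ is clean, these blocks and their indices form a tree in the incidence graph.

Let $C\ni i$ be the block of the first edge of $P$. By the tree structure, each maximal stretch of $P$ that uses no edge of $C$ runs between $s_l$ and $t_l$ for a single $l\in C\setminus\{i\}$. Replace these stretches by the corresponding matching edges, and add the matching edge $s_it_i$. The result is a cycle of $Q_{|C|}$. It has at least $2g$ edges, of which at least $g$ lie on the cycle of $C$. None of those is free, because $i\notin Y$. This contradiction proves the claim.

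By (A.1), the expected second-stage cost is at least $\sigma\cdot\frac13\cdot2g=2gn/3$. The approximation ratio is therefore at least $g/10$, and $g$ was arbitrary. ∎
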